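# A Short Proof of the Chvátal Rank Bound for Knapsack Problems with Weights 1 and $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal's rounding procedure turns a rational polytope into its integer hull in finitely many iterations. Kovács and Vizvári proved that $\lfloor p/2\rfloor$ iterations suffice for a binary knapsack problem with integer capacity, one item of integer weight $p\ge 4$ and all other items of weight 1. We give a short proof that computes no multipliers and assumes no description of the integer hull. It works for every integer $p\ge2$ and any number of items of weight $p$. For each $p\ge4$ we also give instances that need at least $\lfloor p/4\rfloor+1$ iterations.

## 1 Introduction

Let $Q$ be a rational polytope and $Q_I$ the convex hull of its integer points. The procedure of [2] approaches $Q_I$ by rounding: whenever $a$ is an integer vector and $a^Tx\le\beta$ holds on $Q$, the cut $a^Tx\le\lfloor\beta\rfloor$ is added. The resulting set $Q'$ is again a rational polytope, and it contains $Q_I$; see [9]. Put $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The *Chvátal rank* of $Q$ is the least $r$ with $Q^{(r)}=Q_I$.

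Call an affine function *integral* if its coefficients and its constant term are integers. The cuts defining $Q'$ are then exactly those given by the following rule:

$$\text{if } f \text{ is integral and } f<1 \text{ on } Q,\ \text{ then } f\le 0 \text{ on } Q'. \tag{1}$$

Kovács and Vizvári [8] studied the polytope

$$P=\{(x,y)\in[0,1]^{m_1}\times[0,1] : x_1+\dots+x_{m_1}+py\le b\}, \tag{2}$$

where $m_1,p,b$ are positive integers. (The bounds on $y$ are not printed in their formula (17), but belong to their standing assumptions.) Their main result, [8, Theorem 4.3], says that the rank of $P$ is at most $\lfloor p/2\rfloor$ if $p\ge4$ and $m_1+p>b+1$.

Their proof starts from the description of $P_I$ given by Dahl and Foldnes [5]. It generates the facets in which $y$ has coefficient $i$ or $p-i$ by a simultaneous induction on $i$. Each step combines inequalities with many different supports. The multipliers come from two linear systems, one of them with binomial coefficients, and the resulting right-hand sides must then be estimated. We know of no other proof. The general bounds of [1] and [6] do not give the theorem, since they grow with $m_1$ when $p$ and $b\ge p$ are fixed.

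We keep from [8] the idea of moving the coefficient of $y$ one unit at a time, starting from either $0$ or $p$. The simplification is that the support can stay fixed. Each required inequality then comes from just two obvious ones, and rule (1) replaces all calculation of multipliers. A short greedy argument shows that these inequalities suffice.

Throughout, all polytopes are rational and $x(S)=\sum_{i\in S}x_i$. For an integer $k\ge0$, $U_k$ denotes the convex hull of the binary vectors with at most $k$ ones, the dimension being clear from the context.

Section 2 contains three lemmas. Section 3 uses them to recover the four-dimensional result of [8]. Section 4 treats the weights 1 and $p$, giving the lower bound, the main theorem and its extension to several heavy items. **The whole proof of the main theorem consists of Lemmas 2.1 and 2.2 and Subsection 4.1.2.**

## 2 Three Lemmas

The first lemma produces the cuts. Its conclusion is a split cut in the sense of [4]. Improving an inequality by one unit per iteration is a standard device; see for instance [1] and [9, Chapter 23].

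**Lemma 2.1** *Let $f$ and $y$ be integral affine functions and $A,B$ nonnegative integers. If*

$$f\le Ay\qquad\text{and}\qquad f\le B(1-y)$$

*on a polytope $Q$, then $f\le0$ on $Q^{(\min\{A,B\})}$.*

**Proof.** Replacing $y$ by $1-y$ exchanges $A$ and $B$, so it is enough to show that $A$ iterations suffice. This is clear if $A=0$. Let $A\ge1$ and put $g=f-(A-1)y$. At a point of $Q$ with $y<1$, the first inequality gives $g\le y<1$. At a point with $y\ge1$, the second gives $g\le f\le0$. By (1), $g\le 0$ on $Q'$. Thus $Q'$ satisfies the hypothesis with $A-1$ in place of $A$, and induction applies. Q.E.D.

The second lemma recognizes points of the integer hull. It is a special case of a known fact on sums of polymatroids, and the proof is the greedy argument of Edmonds [7].

**Lemma 2.2** *Let $k,l\ge0$ be integers and $0\le\theta\le1$. If a vector $x\ge0$ satisfies*

$$x(S)\le(1-\theta)\min\{|S|,k\}+\theta\min\{|S|,l\}\quad\text{for all } S, \tag{3}$$

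*then $x=(1-\theta)u+\theta v$ for some $u\in U_k$ and $v\in U_l$.*

**Proof.** By the separation theorem it suffices to find, for each vector $w$, a point $x^*$ of the polytope $(1-\theta)U_k+\theta U_l$ with $w^Tx\le w^Tx^*$. Renumber the coordinates so that the positive entries of $w$ are $w_1\ge\dots\ge w_h$, and put $S_i=\{1,\dots,i\}$. Let $u,v$ be the incidence vectors of $S_{\min\{h,k\}}$ and $S_{\min\{h,l\}}$, and let $x^*=(1-\theta)u+\theta v$.

For $i\le h$, (3) says that $x(S_i)\le x^*(S_i)$. With the nonnegative numbers $d_i=w_i-w_{i+1}$ for $i<h$ and $d_h=w_h$, we get

$$w^Tx\le\sum_{i=1}^h d_i\,x(S_i)\le\sum_{i=1}^h d_i\,x^*(S_i)=w^Tx^*.$$

Q.E.D.

The third lemma is needed only for lower bounds. It follows the method of Chvátal, Cook and Hartmann [3], which exhibits points surviving successive iterations. For a fixed $S\subseteq\{1,\dots,m\}$ and $t\ge0$ let

$$C(t)=\{(x,\tfrac12)\in\mathbb R^{m+1} : 0\le x_i\le t \text{ for } i\in S,\ \ x_i=0 \text{ for } i\notin S\}.$$

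**Lemma 2.3** *Let $c\ge0$ be an integer. Suppose that a polytope $Q$ contains $C(1)$, as well as $(u,0)$ and $(u,1)$ for every binary $u$ with at most $c$ ones. Then for $r=1,\dots,c+1$,*

$$C(t_r)\subseteq Q^{(r)},\qquad\text{where}\quad t_r=1-\frac{2r-1}{2c+2}.$$

**Proof.** Put $t_0=1$ and assume inductively that $C(t_{r-1})\subseteq Q^{(r-1)}$. Let $g=a^Tx+\alpha y-\beta$ be integral, with $g<1$ on $Q^{(r-1)}$. Let $\sigma$ be the sum of the positive $a_i$ with $i\in S$. The maximum of $g$ on $C(t)$ is $M(t)=t\sigma+\alpha/2-\beta$. We know that $M(t_{r-1})<1$ and must show that $M(t_r)\le0$.

*Case I: $\sigma\le c$.* The incidence vector $u$ of $\{i\in S: a_i>0\}$ has at most $c$ ones. So $(u,0)$ and $(u,1)$ are integer points of $Q^{(r-1)}$, and $g\le0$ at both. Averaging gives $M(1)\le0$, and hence $M(t_r)\le0$.

*Case II: $\sigma\ge c+1$.* If $r\ge2$, then $M(t_r)=M(t_{r-1})-\sigma/(c+1)<0$. If $r=1$, then $M(t_0)$ is a multiple of $\frac12$ smaller than 1, so $M(t_1)\le\frac12-\sigma/(2c+2)\le0$. Q.E.D.

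## 3 The Case of Dimension 4

The smallest example of rank greater than 1 in [8] has weights $12,12,14,30$ and capacity $53$. It is explained by the following criterion, which is [8, Theorem 3.1].

**Theorem 3.1** *Let $a_1\le a_2\le a_3\le a_4$ and $b$ be positive integers with*

$$a_1+a_2+a_3\le b,\qquad a_3+a_4\le b<a_1+a_2+a_4. \tag{4}$$

*Then $Q=\{(x,y)\in[0,1]^3\times[0,1]: a_1x_1+a_2x_2+a_3x_3+a_4y\le b\}$ has rank greater than 1 if and only if*

$$a_1+a_2+a_3+\frac{a_4}{2}\le b. \tag{5}$$

The further condition $a_3<a_4/2$ listed in [8] follows from (4) and (5).

**Proof.** By (4), a binary point lies in $Q$ exactly when $y=0$ or $x_1+x_2+x_3\le1$. Hence $x_1+x_2+x_3+2y\le3$ on $Q_I$.

*Case I: (5) holds.* Lemma 2.3 with $S=\{1,2,3\}$ and $c=r=1$ shows that $(\frac34,\frac34,\frac34,\frac12)\in Q'$. This point violates the inequality above, so $Q'\ne Q_I$.

*Case II: (5) fails.* The points of the cube with $x_1+x_2+x_3+2y\ge4$ form the simplex with vertices

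$$(1,1,1,1),\quad(0,1,1,1),\quad(1,0,1,1),\quad(1,1,0,1),\quad(1,1,1,\tfrac12).$$

All five violate the knapsack constraint, so $x_1+x_2+x_3+2y<4$ on $Q$. By (4) we also have $x_i+x_j+y<3$ on $Q$ for $i\ne j$. Rule (1) now shows that every $(x,y)\in Q'$ satisfies (3) with $k=3$, $l=1$ and $\theta=y$. By Lemma 2.2, $(x,y)=(1-y)(u,0)+y(v,1)$ with $u\in U_3$ and $v\in U_1$. Thus $(x,y)\in Q_I$. Q.E.D.

## 4 Knapsack Problems with Weights 1 and $p$

Let $m_1,m_2,p,b$ be positive integers, $N=\{1,\dots,m_1\}$ and $T=\{1,\dots,m_2\}$. This section concerns the polytope

$$P=\{(x,z)\in[0,1]^{m_1}\times[0,1]^{m_2} : x(N)+p\,z(T)\le b\}. \tag{6}$$

### 4.1 The case $m_2=1$

Here $P$ is the polytope (2), with $y=z_1$. Write $c=b-p$ for the capacity that remains when the heavy item is packed.

#### 4.1.1 A lower bound on the Chvátal rank

Let $r\ge1$ be an integer with $p\ge4r$, $c>4r(r-1)$ and $m_1\ge c+2r$. Choose $S\subseteq N$ of size $s=c+2r$. The inequality $x(S)+2ry\le s$ holds at the integer points of $P$, because $x(S)\le c$ when $y=1$.

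Since $s+p/2\le b$ and $r\le c+1$, Lemma 2.3 applies. Thus $P^{(r)}$ contains the point of $C(t_r)$ with $x_i=t_r$ for all $i\in S$. At this point

$$x(S)+2ry-s=r-\frac{(c+2r)(2r-1)}{2c+2}=\frac{c-4r(r-1)}{2c+2}>0 .$$

So $P^{(r)}\ne P_I$, and we have proved the following.

**Theorem 4.1** *Let $m_1,p,b,r$ be positive integers with $p\ge4r$, $b-p>4r(r-1)$ and $m_1\ge b-p+2r$. Then the polytope (2) has Chvátal rank at least $r+1$.*

For $r=1$ the hypotheses are $p\ge4$, $b>p$ and $m_1+p>b+1$, which gives [8, Theorem 4.2]. The condition $b>p$ is missing from the statement there, but it is needed. For $x_1+x_2+4y\le4$, the cuts $x_i+y\le1$ of the first iteration already give the integer hull.

#### 4.1.2 The upper bound on the Chvátal rank

Let $p\ge2$ and $r=\lfloor p/2\rfloor$. We show that $P^{(r)}\subseteq P_I$.

If $b<p$, then $y<1$ on $P$, so $y=0$ on $P'$. Lemma 2.2 with $\theta=0$ and $k=b$ then gives $P'\subseteq U_b\times\{0\}\subseteq P_I$.

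Now let $b\ge p$, so that $c\ge0$. We claim that for every $S\subseteq N$, with $s=|S|$,

$$x(S)\le(1-y)\min\{s,b\}+y\min\{s,c\}\qquad\text{on }P^{(r)}. \tag{7}$$

We use only two inequalities, both valid on $P$:

$$x(S)\le s,\qquad x(S)\le b-py. \tag{8}$$

For $s\le c$, (7) is the first of them, and for $s\ge b$ it is the second. For $c<s<b$, put $q=s-c$ and $f=x(S)+qy-s$. Then (7) says that $f\le0$, while (8) says that

$$f\le qy,\qquad f\le(p-q)(1-y).$$

Since $\min\{q,p-q\}\le r$, Lemma 2.1 proves the claim.

By (7) and Lemma 2.2, each $(x,y)\in P^{(r)}$ equals $(1-y)(u,0)+y(v,1)$ with $u\in U_b$ and $v\in U_c$. Both $(u,0)$ and $(v,1)$ lie in $P_I$, and therefore so does $(x,y)$. This proves the main theorem.

**Theorem 4.2** *Let $m_1,p,b$ be positive integers with $p\ge2$. Then the polytope (2) has Chvátal rank at most $\lfloor p/2\rfloor$.*

This contains [8, Theorem 4.3]. Together with Theorem 4.1, it shows that for each $p\ge4$ the largest rank of (2), over all $m_1$ and $b$, lies between $\lfloor p/4\rfloor+1$ and $\lfloor p/2\rfloor$. We do not determine its exact value in general.

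### 4.2 The case $m_2>1$

Lemma 2.1 requires no bounds on $y$, and this lets the argument extend to (6). Again let $p\ge2$ and $r=\lfloor p/2\rfloor$. Take $(\bar x,\bar z)\in P^{(r)}$ and write $\bar z(T)=j+\theta$ with $j$ an integer and $0\le\theta<1$. Put $b_0=b-pj\ge0$ and $c_0=b_0-p$.

If $\theta=0$, Lemma 2.2 gives $(\bar x,\bar z)\in U_{b_0}\times U_j$. This product lies in $P_I$, since its vertices are feasible binary points.

If $\theta>0$, the cut $z(T)\le\lfloor b/p\rfloor$, valid on $P'$, shows that $j+1\le b/p$, that is, $c_0\ge0$. The integral affine function $y=z(T)-j$ satisfies (8) on $P$ with $b_0$ in place of $b$. Hence (7) holds with $b_0,c_0$ in place of $b,c$. Moreover, for every $R\subseteq T$,

$$\bar z(R)\le\min\{|R|,j+\theta\}=(1-\theta)\min\{|R|,j\}+\theta\min\{|R|,j+1\}.$$

Applying Lemma 2.2 to $\bar x$ and to $\bar z$, we obtain

$$(\bar x,\bar z)\in(1-\theta)\,(U_{b_0}\times U_j)+\theta\,(U_{c_0}\times U_{j+1}).$$

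The vertices of both products are feasible binary points, so $(\bar x,\bar z)\in P_I$. The bound therefore holds for the whole class.

**Theorem 4.3** *Let $m_1,m_2,p,b$ be positive integers with $p\ge2$. Then the polytope (6) has Chvátal rank at most $\lfloor p/2\rfloor$.*
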